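# Generalization under Label Shift without Absolute Continuity: Minimax Rates for Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for label shift with continuous labels require a regular importance weight function. We prove a generalization bound that allows any target label distribution, including one singular to the source, and needs no inverse of the operator from labels to covariates. It contains the bound of Azizzadenesheli (2020), up to constants, as a special case. When the unknown conditional density of the covariates is smooth, we determine the minimax rate in both sample sizes, up to a logarithmic factor, for the excess risk and for Wasserstein recovery of the target label distribution.

*keywords: label shift, singular target, minimax rate, inverse problem, generalization.*

## 1 Introduction

A predictor is often trained on one population and used on another. Suppose a research hospital records blood measurements together with the dose of a drug that each patient took, and that its doses vary over a continuous range. We want to infer doses from measurements at a clinic that keeps no dosage records. The body responds to a given dose in the same way at both sites, so only the distribution of the label changes. This is label shift. At the clinic, however, many patients take one of a few standard doses, which we do not know. The target label distribution then has atoms, and it has no density with respect to the source. Two questions arise.

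- Can we adapt the predictor when no importance weight function exists?
- How many labeled source records and unlabeled target records does this take?

The same difficulty appears when labels are functions, as in many scientific inverse problems. In infinite dimensions, even rescaling a nondegenerate Gaussian measure produces a singular one.

Azizzadenesheli (2020) proves a generalization bound for normed label spaces under two assumptions. The importance weight has the form $1+\theta$ with $\theta$ in a reproducing kernel Hilbert space (RKHS), and a cross-covariance operator on that space has a bounded inverse. The operator is compact, so the second assumption forces the RKHS to be finite dimensional. Liu and Guo (2026) replace the bounded inverse by a source condition, and Liu, Wang and Han (2026) estimate a Hölder weight by sieves. These results still need a bounded and regular weight function.

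In this paper we remove both assumptions. For general normed label spaces, the target may be a mixture of an RKHS reweighting of the source and an arbitrary distribution. We estimate weights for the source *samples* and bound the excess risk of weighted empirical risk minimization (ERM). A modulus of continuity takes the place of the norm of the inverse. The arbitrary component is controlled through the continuity of the covariate distribution in the label. Some condition of this kind is unavoidable, since otherwise the source says nothing about a label of source probability zero.

Our main result is the minimax rate for completely arbitrary targets. Let the label have dimension $p$ and the covariate dimension $d$. Let the conditional density of the covariate have smoothness $\alpha$ in the label and $\beta$ in the covariate. Put

$$u=\frac p\alpha,\qquad v=\frac d\beta,\qquad a=\max\Big\{\alpha,\frac{p\beta}{d}\Big\}+\frac p2,\qquad w=\frac pa<2 .$$

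With $n$ source and $m$ target samples, the effective noise level is

$$\epsilon_{n,m}=\max\Big\{m^{-\frac1{2+w}},\ n^{-\frac1{2+w+u}},\ (nm)^{-\frac1{4+u+v}},\ n^{-\frac2{4+2u+v}}\Big\}.\tag{1}$$

Up to a logarithmic factor and a term for the complexity of the hypothesis class, the excess risk is at most the modulus of continuity at $\epsilon_{n,m}$. We prove a matching lower bound for all $n,m,\alpha,\beta$ and every concave modulus. Under a stability condition, the minimax Wasserstein error is $\epsilon_{n,m}^{1/a}$, again up to a logarithmic factor. For a class containing Laplace measurement error, this is $m^{-1/5}+n^{-3/19}$. The first term is the known deconvolution rate. The second is the cost of learning the measurement process.

## 2 Preliminaries

Let $\mathcal X$ be a measurable space and $\mathcal Y$ a Borel subset of a separable normed space. The source $\mathbb P$ and the target $\mathbb Q$ have label marginals $\mathbb P_Y$ and $\mathbb Q_Y$. They share the law $K_y$ of $X$ given $Y=y$, which we call the *channel*. We observe three source folds $(X_i^j,Y_i^j)_{i\le n}$, $j=1,2,3$, and two folds of $m$ target covariates each. All observations are independent. Counting samples per fold affects only constants.

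For a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ and a class $\mathbb F$ of predictors, define

$$\rho_f(y)=\int\ell(y,f(x))\,K_y(dx),\qquad \mathcal L(f)=\int\rho_f\,d\mathbb Q_Y,\qquad \mathcal E(f)=\mathcal L(f)-\inf_{f'\in\mathbb F}\mathcal L(f').$$

Let $V$ be the pseudo-dimension of the class of functions $\ell(y,f(x))$. For a function $\omega$ on $\mathcal Y$ and independent random signs $\tau_i$, let

$$\mathcal R_n(\omega)=\mathbb E\sup_{f\in\mathbb F}\Big|\frac1n\sum_{i\le n}\tau_i\,\omega(Y_i)\,\ell(Y_i,f(X_i))\Big|,\qquad (X_i,Y_i)\sim\mathbb P .$$

As usual, we assume that suprema are measurable and that empirical risk minimizers exist.

Given a convex set $\mathcal Q$ of signed measures on $\mathcal Y$ and a seminorm $\|\cdot\|_*$, the *modulus of continuity* is

$$\Omega(t)=\sup\Big\{\int(\rho_f-\rho_{f'})\,d(\nu-\nu'):\ f,f'\in\mathbb F,\ \ \nu,\nu'\in\mathcal Q,\ \ \|\nu-\nu'\|_*\le t\Big\}.$$

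Convexity of $\mathcal Q$ gives $\Omega(Ct)\le C\,\Omega(t)$ for $C\ge1$. We write $W_1$ for the Wasserstein distance of order one.

We use the following inequality of Pinelis (1994, Theorem 3.5). If $Z_i$ are independent, centered elements of a separable Hilbert space and $\|Z_i\|\le c_i$, then

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).\tag{2}$$

## 3 Problem Setup

### 3.1 General Normed Label Spaces

Let $\phi$ map $\mathcal X$ into a separable real Hilbert space $\mathbb G$, with $\|\phi\|\le\bar\phi$. For a signed measure $\nu$, put

$$\mu(y)=\int\phi\,dK_y,\qquad \mathcal T\nu=\int\mu\,d\nu .$$

Label shift gives $\mathbb E_{\mathbb Q}\phi(X)=\mathcal T\mathbb Q_Y$, whether or not a weight function exists.

Let $\mathcal H$ be a separable real RKHS on $\mathcal Y$ with kernel $\kappa(y,y)\le1$. Fix $R\ge0$, $\eta\in[0,1]$ and a Borel set $\mathcal Y_0\subseteq\mathcal Y$. We assume that $\mathbb Q_Y$ belongs to

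$$\mathcal Q=\big\{(1-\eta)(1+\theta)\mathbb P_Y+\eta\sigma:\ \|\theta\|_{\mathcal H}\le R,\ \ \sigma\text{ a probability measure on }\mathcal Y_0\big\}.$$

The setting of Azizzadenesheli (2020) is $\eta=0$, $R=\theta_{\max}$ and $\phi(x)=\kappa(\cdot,f_0(x))$ for a fixed predictor $f_0$. The operator inverted there is $\mathcal T_{\mathcal H}\theta=\mathcal T(\theta\mathbb P_Y)$. The choice $\eta=1$, $\mathcal Y_0=\mathcal Y$ allows every target.

We represent $\sigma$ by local averages of source samples. Partition $\mathcal Y_0$ into $M$ Borel cells $A_z$, indexed by points $z\in A_z$. For each fold $j$ and each $z$, choose numbers $\pi^j_{z,i}$, $i\le n$, that depend only on the labels of that fold and satisfy

$$\#\{i:\pi^j_{z,i}\ne0\}\le k,\qquad |\pi^j_{z,i}|\le C_0/k.\tag{3}$$

Averaging over the $k$ labels nearest to $z$ is an example, with $C_0=1$. The bias is

$$B^j(y)=\sum_i\pi^j_{z,i}\,\mu(Y_i^j)-\mu(y)\quad(y\in A_z),\qquad b=\max_{j\le2}\sup_{y\in\mathcal Y_0}\|B^j(y)\|.$$

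### 3.2 Smooth Channels

Now let $\mathcal Y=[0,1]^p$, $\mathcal X=[0,1]^d$ and $\alpha,\beta>0$. Let $\Pi_N$ be the orthogonal projection in $L^2(\mathcal X)$ onto piecewise polynomials of degree at most $\beta$ on the grid of $N^d$ equal cubes. The *smooth model* consists of all pairs $(\mathbb P,\mathbb Q)$ that satisfy the following.

- **(S1)** $\mathbb P_Y$ has a density with values in $[1/L,L]$. Each $K_y$ has a density, also written $K_y$, bounded by $L$.
- **(S2)** On every cube of side $h$ in $\mathcal Y$, the map $y\mapsto K_y\in L^2(\mathcal X)$ is uniformly within $Lh^\alpha$ of an $L^2(\mathcal X)$-valued polynomial of degree at most $\alpha$.
- **(S3)** $\|K_y-\Pi_NK_y\|_2\le LN^{-\beta}$ for all $y$ and $N$.

Conditions (S2) and (S3) hold, for suitable $L$, if $K_y(x)$ is $\alpha$-Hölder in $y$ and $\beta$-Hölder in $x$. Nothing is assumed about $\mathbb Q_Y$.

Write $K\nu=\int K_y\,d\nu(y)$. In the smooth model, $\Omega$ always refers to the set of all probability measures and to the seminorm $\|K\nu\|_2$. When $a\ge1$, we call the channel *stable* if

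$$W_1(\nu,\nu')\le L\,\|K(\nu-\nu')\|_2^{1/a}\quad\text{for all probability measures }\nu,\nu'.$$

If the channel is stable and every $\rho_f$ is 1-Lipschitz, then $\Omega(t)\le2Lt^{1/a}$.

**Remark 3.1.** Let $p=d=1$, and let $X$ be $Y/2$ plus Laplace noise, modulo one. The noise density is smooth except for one kink, and its Fourier coefficients decay quadratically. This channel has $\alpha=\beta=3/2$ and is stable with $a=2$, although it has no bounded inverse. For these parameters, $\epsilon_{n,m}^{1/a}\asymp m^{-1/5}+n^{-3/19}$.

## 4 Estimation and Generalization

In the smooth model, the constants $c,C$ and those implicit in $\asymp$ depend only on $\alpha,\beta,p,d,L$. Elsewhere they are absolute.

### 4.1 General Normed Label Spaces

Let $\|\theta'\|_{\mathcal H}\le R$, and let $s=(s_z)$ be a probability measure on the points $z$. Define sample weights and residuals by

$$\omega_i^j(\theta',s)=\frac{1-\eta}{n}\big(1+\theta'(Y_i^j)\big)+\eta\sum_zs_z\pi^j_{z,i},\qquad r^j(\theta',s)=\sum_i\omega_i^j(\theta',s)\,\phi(X_i^j)-\widehat q^{\,j},$$

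where $\widehat q^{\,j}$ is the mean of $\phi$ over target fold $j\le 2$. Let $(\widehat\theta,\widehat s)$ be any stationary point of

$$(\theta',s)\longmapsto\big\langle r^1(\theta',s),\,r^2(\theta',s)\big\rangle,\tag{4}$$

meaning that the derivative toward every feasible point is nonnegative. The problem reduces to a compact set in finite dimensions, so such a point exists. Although (4) need not be convex, no global minimization is required. Set

$$\widehat{\mathbb Q}_Y=(1-\eta)(1+\widehat\theta)\mathbb P_Y+\eta\widehat s,\qquad \Delta=\widehat{\mathbb Q}_Y-\mathbb Q_Y .$$

Let $(\theta,\sigma)$ represent $\mathbb Q_Y$, and put $s_z^*=\sigma(A_z)$. The errors of fold $j$ are

$$e^j=\sum_i\omega_i^j(\widehat\theta,\widehat s)\phi(X_i^j)-\mathcal T\widehat{\mathbb Q}_Y,\qquad e_*^j=\sum_i\omega_i^j(\theta,s^*)\phi(X_i^j)-\mathcal T\mathbb Q_Y,\qquad \xi_T^j=\widehat q^{\,j}-\mathcal T\mathbb Q_Y .$$

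**Lemma 4.1.** *For $(j,j')=(1,2)$ or $(j,j')=(2,1)$,*

$$\big\langle\mathcal T\Delta+e^j-\xi_T^j,\ \ \mathcal T\Delta+e^{j'}-e_*^{j'}\big\rangle\le0 .$$

**Theorem 4.1.** *With probability at least $1-\delta$,*

$$\|\mathcal T\Delta\|\le C\bar\phi\left(\sqrt{\frac{\log(2/\delta)}m}+(1-\eta)(1+R)\sqrt{\frac{\log(2/\delta)}n}+\eta C_0\sqrt{\frac{\log(2M/\delta)}k}\right)+3\eta b .$$

Both statements are proved in Appendix A.1.

**Remark 4.1 (Labels of any dimension).** Suppose $\|\mu(y)-\mu(y')\|\le L\|y-y'\|^\alpha$. Suppose also that every open ball of radius $h$ centered in $\mathcal Y_0$ has source mass at least $\varphi\ge8\log(3n/\delta)/n$. Take the points $z$ to be a maximal $2h$-separated subset of $\mathcal Y_0$, with its Voronoi cells, so that $M\le1/\varphi$. Average over $k=\lfloor n\varphi/2\rfloor$ nearest neighbors. By the Chernoff bound, all these neighbors lie within $h$ of their center with probability at least $1-\delta$. The terms proportional to $\eta$ are then of order

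$$\eta\Big(\bar\phi\sqrt{\log(2n/\delta)/(n\varphi)}+L(3h)^\alpha\Big).$$

Thus small-ball probabilities of the source replace the density ratio.

### 4.2 Smooth Channels

Put $\Lambda=\log(e\min\{n,m\}/\delta)$ and $\epsilon=\sqrt\Lambda\,\epsilon_{n,m}$. We use (4) with $\eta=1$, $\mathcal Y_0=\mathcal Y$ and the following choices.

Let $N\asymp\epsilon^{-1/\beta}$ be a power of two. Let $\mathbb G$ be the range of $\Pi_N$, and define $\phi$ by $\langle g,\phi(x)\rangle=g(x)$ for $g\in\mathbb G$. Then $\mu(y)=\Pi_NK_y$.

Divide $\mathcal Y$ into cubes of side $h\asymp\epsilon^{1/\alpha}$, and divide each cube into cells $A_z$ of side $\asymp h\epsilon$. In each fold and each cube, keep the first $k=\lfloor nh^p/(2L)\rfloor$ labels that fall in the cube. Let $\mathbf m(y)$ list the monomials of degree at most $\alpha$, in coordinates that rescale this cube to the unit cube. For the retained labels, use the local polynomial weights

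$$\pi^j_{z,i}=\frac1k\,\mathbf m(z)^\top\Gamma^{-1}\mathbf m(Y_i^j),\qquad \Gamma=\frac1k\sum_{i\text{ retained}}\mathbf m(Y_i^j)\,\mathbf m(Y_i^j)^\top .$$

All other weights are zero. If there are too few labels, or if the weights are undefined or violate (3), set them to zero. Here $C_0$ is a sufficiently large constant.

**Lemma 4.2.** *If $\epsilon\le c$, then with probability at least $1-\delta/2$, for all $j$, $z$ and $y\in A_z$,*

$$\sum_i\pi^j_{z,i}=1,\qquad \Big\|\sum_i\pi^j_{z,i}K_{Y_i^j}-K_y\Big\|_2\le C\epsilon .$$

The proof is in Appendix A.2.

**Theorem 4.2.** *In the smooth model, if $\epsilon\le c$, then with probability at least $1-\delta$ the conclusion of Lemma 4.2 holds and*

$$\|K(\widehat{\mathbb Q}_Y-\mathbb Q_Y)\|_2\le C\sqrt\Lambda\,\epsilon_{n,m}.$$

*For a stable channel, it follows that $W_1(\widehat{\mathbb Q}_Y,\mathbb Q_Y)\le C(\sqrt\Lambda\,\epsilon_{n,m})^{1/a}$.*

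The proof is in Appendix A.3.

**Remark 4.2.** Optimizing Theorem 4.1 over $N$ and $h$ would give $m^{-1/(2+v)}+n^{-1/(2+u+v)}$, up to logarithms. These are the usual rates for estimating a $\beta$-smooth density and for estimating the channel. The rate (1) is polynomially faster, so adaptation does not require learning the channel to the same accuracy. The exponent $u$ in (1) reflects that only about $n\epsilon^u$ source labels are close enough to a target atom to be informative about it. The last two terms of (1) matter only when $v>2w$.

### 4.3 Generalization

> **Algorithm 1: ERM with estimated sample weights**
> 1. Input: the data, $\phi$, $R$, $\eta$, and local averages satisfying (3).
> 2. Find a stationary point $(\widehat\theta,\widehat s)$ of (4), using source folds 1 and 2 and the target folds.
> 3. Return $\widehat f\in\arg\min_{f\in\mathbb F}\sum_i\omega_i^3(\widehat\theta,\widehat s)\,\ell(Y_i^3,f(X_i^3))$.

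The bias of the local averages on risk differences is

$$b_\ell=\sup_{z,f,f'}\Big|\sum_i\pi^3_{z,i}(\rho_f-\rho_{f'})(Y_i^3)-(\rho_f-\rho_{f'})(z)\Big| .$$

**Theorem 4.3 (Generalization).**

*(a) In the setting of Section 3.1, for any seminorm $\|\cdot\|_*$, with probability at least $1-\delta$,*

$$\mathcal E(\widehat f)\le\Omega(\|\Delta\|_*)+C(1-\eta)\left(\mathcal R_n(1+\widehat\theta)+(1+R)\sqrt{\frac{\log(2/\delta)}n}\right)+\eta\left(b_\ell+CC_0\sqrt{\frac{V+\log(2/\delta)}k}\right).$$

*When $\eta=0$, the last term is absent and $V$ may be infinite.*

*(b) In the smooth model, if $\epsilon\le c$, then for every target, with probability at least $1-2\delta$,*

$$\mathcal E(\widehat f)\le C\sqrt\Lambda\ \Omega(\epsilon_{n,m})+C\,\epsilon_{n,m}^{1+w/2}\sqrt{V+\Lambda}.$$

The proof is in Appendix A.4. The algorithm does not use $\Omega$.

**Remark 4.3 (Comparison with Azizzadenesheli, 2020).** Take $\eta=0$ and $\|\nu\|_*=\|\mathcal T\nu\|$, and let $t$ be the bound in Theorem 4.1. In this case that theorem is the counterpart of Lemma 4.6 of the cited paper. If $\mathcal T_{\mathcal H}$ has a bounded inverse, then both $\|\widehat\theta-\theta\|_{\mathcal H}$ and $\Omega(t)$ are at most $\min\{2R,\|\mathcal T_{\mathcal H}^{-1}\|\,t\}$. Moreover, $\mathcal R_n(1+\widehat\theta)\le\mathcal R_n(1+\theta)+\|\widehat\theta-\theta\|_{\mathcal H}$. We therefore recover Theorems 4.4 and 4.5 of that paper up to constants, for the best value of its shrinkage parameter in $[0,1]$. Our estimator takes $R$ as an input. Categorical labels correspond to $\kappa(y,y')=\mathbf 1\{y=y'\}$.

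The next theorem shows that the rate (1) cannot be improved.

**Theorem 4.4 (Lower bound).** *Let $L\ge L_0(\alpha,\beta,p,d)$. For all $n,m\ge1$, there is a finite family $\mathcal M$ of pairs in the smooth model with the following properties.*

*(a) Every estimator $\widetilde{\mathbb Q}_Y$ with values in the probability measures satisfies*

$$\max_{\mathcal M}\mathbb E\|K(\widetilde{\mathbb Q}_Y-\mathbb Q_Y)\|_2\ge c\,\epsilon_{n,m},\qquad \max_{\mathcal M}\mathbb E\,W_1(\widetilde{\mathbb Q}_Y,\mathbb Q_Y)\ge c\,\epsilon_{n,m}^{1/a}.$$

*If $a\ge1$, all channels in $\mathcal M$ are stable.*

*(b) Let $\Omega_0:[0,\infty)\to[0,1]$ be concave and nondecreasing. There are a loss and a class $\mathbb F$ with $V\le C\epsilon_{n,m}^{-w}$ such that $\Omega\le\Omega_0$ throughout $\mathcal M$, and every learner $\widetilde f$ with values in $\mathbb F$ satisfies*

$$\max_{\mathcal M}\mathbb E\,\mathcal E(\widetilde f)\ge c\,\Omega_0(\epsilon_{n,m}).$$

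The proof is in Appendix A.5.

To compare the bounds, take $\delta=1/\min\{n,m\}$, which turns the upper bounds into bounds in expectation. For $V\le C\epsilon_{n,m}^{-w}$, the second term of Theorem 4.3(b) is at most $C\sqrt\Lambda\,\epsilon_{n,m}$. Concavity gives $\Omega_0(\epsilon_{n,m})\ge\Omega_0(1)\,\epsilon_{n,m}$. Hence, for each fixed nonzero $\Omega_0$, the minimax excess risk over these problems is $\Omega_0(\epsilon_{n,m})$, up to a factor of order $\sqrt{\log\min\{n,m\}}$.

## 5 Related Works

For categorical labels, Lipton, Wang and Smola (2018) estimate importance weights from a confusion matrix. Azizzadenesheli, Liu, Yang and Anandkumar (2019) regularize this estimate and prove a generalization bound. For continuous labels, matching feature means through an estimated conditional mean goes back to Zhang et al. (2013). Azizzadenesheli (2020), Kim et al. (2024), Liu and Guo (2026), and Liu, Wang and Han (2026) analyze estimators of the weight function. In particular, Liu and Guo obtain the RKHS-norm rate $n^{-\iota/(2\iota+2)}$ for $m=n$ under a source condition of order $\iota$. They need no smoothness of the channel, whereas Theorem 4.2 needs no condition on the target. We know of no earlier minimax rate for label shift with an arbitrary distribution of continuous labels and an unknown channel. Under covariate shift, where the shifted variable is observed, Kpotufe and Martinet (2021) handle singular targets with nearest neighbors.

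With a known channel, estimating $\mathbb Q_Y$ amounts to estimating a mixing distribution. Inequalities like our stability condition appear in Nguyen (2013) and Rousseau and Scricciolo (2024). Dedecker, Fischer and Michel (2015) obtain the $W_1$ rate $m^{-1/(2a+1)}$ for one-dimensional deconvolution, which corresponds to the first term of (1). Unknown operators are studied by Hoffmann and Reiss (2008) and, in instrumental regression, by Meunier et al. (2024). In both works the solution is a regular function.

Several of our tools are borrowed. Multiplying residuals from independent folds is the idea behind split-sample instrumental variables (Angrist and Krueger, 1995) and the nonparametric jackknife estimator of Bibaut, Kallus and Lal (2024). Guarantees for all stationary points of a bias-corrected objective appear in Loh and Wainwright (2015). The use of a modulus follows Donoho and Liu (1991), and $w$ has the form of the entropy exponent for convex hulls (Ball and Pajor, 1990). The lower bound uses Assouad's lemma and coupled random signs as in Robins et al. (2009). It combines these with a perturbation of the channel near a spike of the target, which cancels a change of the target elsewhere.

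## 6 Conclusion

Label shift can be corrected without an importance weight function and without a bounded inverse. For smooth channels, the four terms of (1) describe the sample requirements up to a logarithmic factor.

Three questions remain. We have not closed the logarithmic gap. The tuning in Section 4.2 uses $\alpha$, $\beta$ and $L$. Finally, the excess risk lower bound is a worst case over losses with a given modulus, and a particular loss may allow a faster rate.

# Appendix

## A Proofs

### A.1 Proofs of Lemma 4.1 and Theorem 4.1

Write $\widehat r^{\,j}=r^j(\widehat\theta,\widehat s)$ and $r_*^j=r^j(\theta,s^*)$. The residuals are affine, so stationarity toward $(\theta,s^*)$ gives

$$\langle\widehat r^{\,1},\widehat r^{\,2}-r_*^2\rangle+\langle\widehat r^{\,2},\widehat r^{\,1}-r_*^1\rangle\le0 .$$

One of the two summands is nonpositive. Substituting $\widehat r^{\,j}=\mathcal T\Delta+e^j-\xi_T^j$ and $r_*^j=e_*^j-\xi_T^j$ proves the lemma.

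If $\langle g+E,g+E'\rangle\le0$, then $\|g+(E+E')/2\|\le\|E-E'\|/2$, and hence $\|g\|\le\|E\|+\|E'\|$. The lemma therefore gives

$$\|\mathcal T\Delta\|\le\max_j\|\xi_T^j\|+3\max_j\max\{\|e^j\|,\|e_*^j\|\}.$$

Let $\widehat{\mathbb P}^j$ be the empirical measure of fold $j$, and put $\xi_z^j=\sum_i\pi^j_{z,i}(\phi(X_i^j)-\mu(Y_i^j))$. Then

$$\begin{aligned}e^j&=(1-\eta)(\widehat{\mathbb P}^j-\mathbb P)\big[(1+\widehat\theta)\phi\big]+\eta\sum_z\widehat s_z\big(\xi_z^j+B^j(z)\big),\\ e_*^j&=(1-\eta)(\widehat{\mathbb P}^j-\mathbb P)\big[(1+\theta)\phi\big]+\eta\Big(\sum_zs_z^*\xi_z^j+\int B^j\,d\sigma\Big).\end{aligned}\tag{5}$$

Uniformly over $\|\theta'\|_{\mathcal H}\le R$,

$$\big\|(\widehat{\mathbb P}^j-\mathbb P)[(1+\theta')\phi]\big\|\le\|(\widehat{\mathbb P}^j-\mathbb P)\phi\|+R\,\big\|(\widehat{\mathbb P}^j-\mathbb P)[\phi(X)\otimes\kappa(\cdot,Y)]\big\|_{\mathrm{HS}},$$

where HS denotes the Hilbert–Schmidt norm. Apply (2) to these two averages and to $\xi_T^j$. Then apply it to each $\xi_z^j$, conditionally on the labels, with $\sum_ic_i^2\le4\bar\phi^2C_0^2/k$. Give failure probability $\delta/2$ to each of the two groups. A union bound proves the theorem. ∎

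### A.2 Proof of Lemma 4.2

Put $k_*=\min\{k,m\}$ and $D=N^d\asymp\epsilon^{-v}$. By (1), we have $k\asymp n\epsilon^u$ and

$$\frac\Lambda{k_*}\le C\epsilon^{2+w},\qquad \frac{D\Lambda^2}{kk_*}\le C\epsilon^4 .\tag{6}$$

Also $\epsilon\ge\min\{n,m\}^{-1/2}$, so $h^{-p}$, $M$ and $D$ are at most $e^{C\Lambda}$.

Each cube contains at least $2k$ labels of a fold in expectation. It contains fewer than $k$ with probability at most $e^{-k/4}$. Given which labels fall in the cube, the retained labels are independent, with density at least $L^{-2}$ times the uniform density. Thus $\mathbb E\Gamma\succeq cI$. Hoeffding's inequality, applied to each entry, gives $\Gamma\succeq cI/2$ except with probability $Ce^{-c'k}$.

Since $k\ge c\Lambda\epsilon^{-2}$, these events hold for all cubes and folds with probability at least $1-\delta/2$ when $\epsilon$ is small. The weights then satisfy (3), and $\sum_i\pi^j_{z,i}\mathbf m(Y_i^j)=\mathbf m(z)$. In particular, they sum to one.

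Let $P$ be the polynomial in (S2) for the cube. It is bounded in $L^2(\mathcal X)$ by a constant. By equivalence of norms on polynomials, it is $C/h$-Lipschitz on the cube. The weights reproduce $P(z)$, so for $y\in A_z$,

$$\Big\|\sum_i\pi^j_{z,i}K_{Y_i^j}-K_y\Big\|_2\le(C_0+1)Lh^\alpha+\|P(z)-P(y)\|_2\le C\epsilon .\qquad∎$$

### A.3 Proof of Theorem 4.2

The space $\mathbb G$ has an orthonormal basis of functions bounded by $C\sqrt D$, each supported on one grid cube, with at most $C$ functions per cube. Hence $\|\phi(x)\|^2\le CD$, the projection $\Pi_N$ is bounded on $L^\infty$ uniformly in $N$, and $\|\mu(y)\|_\infty\le C$.

**Step 1: an approximating subspace.** We construct a deterministic orthogonal projection $S$ in $\mathbb G$, of rank at most $C\epsilon^{-w}$, such that for all $g$ and $y$,

$$\|Sg\|_\infty\le C\epsilon^{-1}\|g\|_2,\qquad \|(I-S)\mu(y)\|_2\le C\epsilon^{1-w/2},\qquad \|(I-S)\mu(y)\|_\infty\le C\epsilon^{-w/2}.\tag{7}$$

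Suppose first that $u>v$. Then $w/v=1-w/2$. Take $S=\Pi_{N_0}$, where $N_0\asymp\epsilon^{-w/d}$ is a power of two with $N_0\le N$. The first bound holds because $N_0^{d/2}\le C\epsilon^{-1}$. The second follows from (S3), and the third from boundedness on $L^\infty$.

Now suppose that $u\le v$, so that $\alpha/a=1-w/2$. Divide $\mathcal Y$ into cubes of side $\asymp\epsilon^{1/a}$. In each cube place a rescaled copy of a fixed set of interpolation nodes for polynomials of degree at most $\alpha$. This gives nodes $y_1,\dots,y_J$ with $J\asymp\epsilon^{-w}$. Define $A:\mathbb R^J\to\mathbb G$ by $A\lambda=\sum_i\lambda_i\mu(y_i)$. Then $\|A\lambda\|_\infty\le C\sqrt J\,|\lambda|_2$.

Put $t=\epsilon^{1-w/2}$. Lagrange interpolation and (S2) give

$$\mu(y)=A\lambda(y)+g_y,\qquad |\lambda(y)|_1\le C,\qquad \|g_y\|_2\le Ct,\qquad \|g_y\|_\infty\le C .$$

Let $S$ and $S'$ project onto the left and right singular vectors of $A$ with singular value greater than $t$. Every $Sg$ equals $A\lambda$ for some $|\lambda|_2\le\|g\|_2/t$. This proves the first bound, since $\sqrt J/t\asymp\epsilon^{-1}$.

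Next, $(I-S)A\lambda(y)=A(I-S')\lambda(y)$ has $L^2$ norm at most $Ct$ and supremum norm at most $C\sqrt J$. The same bounds hold for $g_y-Sg_y$, by the first bound in (7). This proves (7).

**Step 2: concentration.** Condition on source labels for which the conclusion of Lemma 4.2 holds. Call $\xi_z^j$ and $\xi_T^j$ the *noise vectors*. Call $B^j(z)$ and $\int B^j\,d\mathbb Q_Y$ the *bias vectors*. The bias vectors are now deterministic, with $L^2$ norm at most $C\epsilon$ and supremum norm at most $C$.

For a noise vector $\xi$ and a fixed $g\in\mathbb G$, the variable $\langle g,\xi\rangle$ is a centered weighted sum of values of $g$ at independent points. These points have densities bounded by $L$. For any prescribed constant $C'$, Bernstein's inequality gives

$$|\langle g,\xi\rangle|\le C\Big(\|g\|_2\sqrt{\Lambda/k_*}+\|g\|_\infty\Lambda/k_*\Big)\tag{8}$$

except with probability $e^{-C'\Lambda}$. For source noise, $k$ may replace $k_*$. We apply (8) and (2) at most $e^{C\Lambda}$ times, with an exponent that does not depend on $C'$. For large $C'$, all applications hold together with probability at least $1-\delta/2$.

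First apply (8) to an orthonormal basis of the range of $S$. By (6) and (7), each coordinate of $S\xi$ is at most $C\epsilon^{1+w/2}$. Hence $\|S\xi\|\le C\epsilon$.

Next let $g$ be a bias vector, one of the vectors $(I-S)\mu(z)$, or $(I-S)\mathcal T\mathbb Q_Y$. In each case $\|g\|_2\le C\epsilon^{1-w/2}$ and $\|g\|_\infty\le C\epsilon^{-w/2}$. By (6) and (8),

$$|\langle g,\xi\rangle|\le C\epsilon^2 .\tag{9}$$

Since $\mathcal T\Delta=S\mathcal T\Delta+\sum_z\widehat s_z(I-S)\mu(z)-(I-S)\mathcal T\mathbb Q_Y$, every noise vector satisfies

$$|\langle\mathcal T\Delta,\xi\rangle|\le C\epsilon\|\mathcal T\Delta\|+C\epsilon^2 .\tag{10}$$

Finally, let $\xi'$ be a source noise vector. Inequality (2) gives $\|\xi'\|_2\le C\sqrt{D\Lambda/k}$. Applying (8) to the localized basis of $\mathbb G$ gives

$$\|\xi'\|_\infty\le C\big(\sqrt{D\Lambda/k}+D\Lambda/k\big)\le C(1+D\Lambda/k).$$

Let $\xi$ be a target noise vector or a noise vector from the other source fold. It is independent of $\xi'$. Condition on $\xi'$, and use (8) and (6):

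$$|\langle\xi',\xi\rangle|\le C\left(\sqrt{\frac{D\Lambda^2}{kk_*}}+\frac\Lambda{k_*}+\frac{D\Lambda^2}{kk_*}\right)\le C\epsilon^2 .\tag{11}$$

**Step 3: conclusion.** In Lemma 4.1, put $E=e^j-\xi_T^j$ and $E'=e^{j'}-e_*^{j'}$. By (5), these are linear combinations of noise and bias vectors whose coefficients have absolute sum at most four. The only noise in $E'$ comes from source fold $j'$, which does not appear in $E$. Thus (9), (10) and (11) yield

$$\|\mathcal T\Delta\|^2\le|\langle\mathcal T\Delta,E+E'\rangle|+|\langle E,E'\rangle|\le C\epsilon\|\mathcal T\Delta\|+C\epsilon^2 .$$

Hence $\|\mathcal T\Delta\|\le C\epsilon$. By (S3), $\|K\Delta\|_2\le\|\mathcal T\Delta\|+2LN^{-\beta}\le C\epsilon$. ∎

### A.4 Proof of Theorem 4.3

**(a)** Condition on $(\widehat\theta,\widehat s)$, which is independent of fold 3. Put $\bar\pi_i=\sum_z\widehat s_z\pi^3_{z,i}$. Let $\widehat{\mathcal L}$ be the objective in Algorithm 1, and set

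$$\overline{\mathcal L}(f)=(1-\eta)\int\rho_f\,(1+\widehat\theta)\,d\mathbb P_Y+\eta\sum_i\bar\pi_i\,\rho_f(Y_i^3).$$

Both $\mathbb Q_Y$ and $\widehat{\mathbb Q}_Y$ lie in $\mathcal Q$. For every $f\in\mathbb F$, therefore,

$$\mathcal L(\widehat f)-\mathcal L(f)\le\Omega(\|\Delta\|_*)+\eta b_\ell+\overline{\mathcal L}(\widehat f)-\overline{\mathcal L}(f)\le\Omega(\|\Delta\|_*)+\eta b_\ell+2\sup_{\mathbb F}|\widehat{\mathcal L}-\overline{\mathcal L}| .$$

The difference $\widehat{\mathcal L}-\overline{\mathcal L}$ has two parts. The part with factor $1-\eta$ is an empirical process whose summands are bounded by $1+R$. By symmetrization and McDiarmid's inequality, its supremum is at most

$$2\mathcal R_n(1+\widehat\theta)+(1+R)\sqrt{2\log(2/\delta)/n}$$

with probability at least $1-\delta/2$.

For the part with factor $\eta$, condition on the labels of fold 3. A $[0,1]$-valued class of pseudo-dimension $V$ has Rademacher average at most $C\sqrt{(V+1)/k}$ on any $k$ points (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). By convexity in $\widehat s$, symmetrization, contraction and (3), the expected supremum is at most $CC_0\sqrt{(V+1)/k}$. Since $\sum_i\bar\pi_i^2\le C_0^2/k$, McDiarmid's inequality adds at most $C_0\sqrt{\log(2/\delta)/(2k)}$, with probability at least $1-\delta/2$. This proves (a).

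**(b)** On the event of Theorem 4.2, $\Omega(\|K\Delta\|_2)\le C\Omega(\epsilon)$. Let $\nu_z$ be the signed measure with masses $\pi^3_{z,i}$ at the points $Y_i^3$, minus a unit mass at $z$. It has total mass zero and total variation at most $C_0+1$. By Lemma 4.2, $\|K\nu_z\|_2\le C\epsilon$. For a large constant $C$, the measure $\nu_z/C$ is therefore a difference of two probability measures, with seminorm at most $\epsilon$. This shows that $b_\ell\le C\Omega(\epsilon)$.

Finally, $\Omega(\epsilon)\le\sqrt\Lambda\,\Omega(\epsilon_{n,m})$ and $k\ge cn\epsilon_{n,m}^u\ge c\epsilon_{n,m}^{-2-w}$. Substitute these bounds into (a) with $\eta=1$. ∎

### A.5 Proof of Theorem 4.4

We choose small constants $c_1$ and $c_0$, then $L_0$, and last a small constant $c_2$. In this proof, $\epsilon$ denotes the number $2^{-l_1\alpha}$, with $l_1$ an integer, that lies in $(2^{-\alpha}c_2\epsilon_{n,m},\,c_2\epsilon_{n,m}]$. Constants in Steps 1–4 do not depend on $c_2$. By (1), at least one of

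$$m\epsilon^{2+w},\qquad n\epsilon^{2+w+u},\qquad nm\epsilon^{4+u+v},\qquad n^2\epsilon^{4+2u+v}\tag{12}$$

is at most $c_2^2$. We build one family for each case. In all of them $\mathbb P_Y$ is uniform. Put $\alpha_*=a-p/2=\max\{\alpha,p\beta/d\}$, and choose an integer $l_0$ with $2^{-l_0a}\asymp\epsilon$.

**Step 1: a base channel.** Take a sufficiently smooth, compactly supported orthonormal wavelet basis $(\psi_\lambda)$ of $L^2(\mathbb R^p)$, with the scaling functions included in level zero (Meyer, 1992). Keep the functions whose supports meet $\mathcal Y$. There are at most $C2^{lp}$ of them at level $|\lambda|=l$. Put $b_\lambda=2^{-lp/2}\psi_\lambda$, so that $\sum_{|\lambda|=l}|b_\lambda|\le C$.

From these functions select $b_1,\dots,b_J$ at level $l_0$, with $J\asymp2^{l_0p}\asymp\epsilon^{-w}$, and two functions $\zeta_0,\zeta_1$ at level $l_1$. For small $\epsilon$, we can take all $J+2$ supports to be disjoint and contained in $\mathcal Y$. Each selected function integrates to zero.

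The functions $\prod_{i\le d}\sqrt2\cos(2\pi k_ix_i)$, with integers $k_i\ge1$, are orthonormal, uniformly bounded and of mean zero. They are even under the reflection $x_1\mapsto1-x_1$. Order them by $\max_ik_i$. Assign the first two to $\zeta_0$ and $\zeta_1$, and assign the rest to the other $b_\lambda$ in order of level. Write $U_\lambda$ for the function assigned to $b_\lambda$. At level $l$, its frequencies are at most $C2^{lp/d}\le C2^{l\alpha_*/\beta}$.

Let $t_\lambda=\epsilon$ for $\zeta_0$ and $\zeta_1$, and let $t_\lambda=2^{-|\lambda|\alpha_*}$ otherwise. Define

$$K_y^0=1+c_0\sum_\lambda t_\lambda b_\lambda(y)U_\lambda,\qquad \|\nu\|_\circ^2=\sum_\lambda t_\lambda^2\Big(\int b_\lambda\,d\nu\Big)^2 .$$

For $\gamma\in\{\pm1\}^J$, put

$$g_\gamma=\sum_{i\le J}\gamma_ib_i,\qquad G_\gamma=K^0(g_\gamma\,dy)=c_02^{-l_0(\alpha_*+p)}\sum_{i\le J}\gamma_iU_i .$$

Then $\|G_\gamma\|_2\asymp c_0\epsilon$ and $\|G_\gamma\|_\infty\le Cc_0$.

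Let $Q_0$ be the equal mixture of the uniform distributions on $\mathcal Y$, on $\operatorname{supp}\zeta_0$ and on $\{\zeta_1>0\}$. The functions $\zeta_0,b_1,\dots,b_J$ have mean zero under $Q_0$. The mean $c_*=\int\zeta_1\,dQ_0$ is a positive constant that depends only on the wavelet.

**Step 2: four families.** Each target has the form $\mathbb Q_Y=Q_0+\nu_\gamma$.

*Family 1.* The channel is $K^0$, and $\nu_\gamma=c_1^2g_\gamma\,dy$ for $\gamma\in\{\pm1\}^J$. The target covariate density is $K^0Q_0+c_1^2G_\gamma$.

*Family 3.* Take a grid on $\mathcal X$ with an even number $\asymp\epsilon^{-1/\beta}$ of cubes per side. It has $D\asymp\epsilon^{-v}$ cubes in the half $x_1\le1/2$. Let $\chi_i$ be a rescaled smooth bump inside the $i$th of these cubes, minus its mirror image. Normalize it so that $\|\chi_i\|_2^2=1/D$. For $\tau\in\{\pm1\}^D$, the function $F_\tau=\sum_i\tau_i\chi_i$ is bounded by a constant and has norm one. It is odd under the reflection, and hence orthogonal to the constants and to every $U_\lambda$.

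Obtain $K^\tau$ from $K^0$ by replacing the term that contains $\zeta_0$ with

$$\zeta_0(y)\big(c_0\epsilon F_\tau+c_1G_{\mathbf 1}\big),\qquad \mathbf 1=(1,\dots,1).$$

For $\gamma=\pm\mathbf 1$, let

$$\nu_\gamma=\pm\big(c_1^2g_{\mathbf 1}-c_12^{l_1p}\zeta_0\big)\,dy .$$

The two multiples of $G_{\mathbf 1}$ cancel in $K^\tau\nu_\gamma$, so

$$K^\tau\nu_{\pm\mathbf 1}=\mp c_0c_1\epsilon F_\tau,\qquad K^\tau Q_0=K^0Q_0 .$$

The family ranges over all $\tau$ and both values of $\gamma$.

*Families 2 and 4.* Take a member of Family 1 or Family 3, respectively, with channel $K'$. Keep its target labels, and replace its channel by

$$K''_y=K'_y-c_*^{-1}\zeta_1(y)\,K'\nu_\gamma .\tag{13}$$

Since $\int\zeta_1\,d\mathbb Q_Y=c_*$, we have $K''\mathbb Q_Y=K^0Q_0$. In these two families, the target sample has the same law under every member.

**Step 3: membership and stability.** For small $c_1$, every $Q_0+\nu_\gamma$ is a probability measure. For small $c_0$, every channel takes values in $[1/2,3/2]$ and integrates to one in $x$. This gives (S1).

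Say that a function $\Phi(y,x)$ has *size* $t$ if, uniformly in $y$,

$$\|\partial_y^i\Phi(y,\cdot)\|_2\le Ct^{1-|i|/\alpha}\quad(|i|\le\lfloor\alpha\rfloor+1),\qquad \|\partial_x^i\Phi(y,\cdot)\|_2\le Ct^{1-|i|/\beta}\quad(|i|\le\lfloor\beta\rfloor+1).$$

We can approximate such a function by zero, or by using Taylor's theorem in $y$ and the Bramble–Hilbert lemma in $x$. Its errors in (S2) and (S3) are therefore at most

$$Ct\min\big\{1,(h^\alpha/t)^{(\lfloor\alpha\rfloor+1)/\alpha}\big\}\qquad\text{and}\qquad Ct\min\big\{1,(N^{-\beta}/t)^{(\lfloor\beta\rfloor+1)/\beta}\big\}.$$

Both exponents exceed one. Summing over a geometric sequence of sizes thus gives $Ch^\alpha$ and $CN^{-\beta}$. Apart from $\zeta_0$ and $\zeta_1$, the terms of level $l$ in $K^0$ together have size $2^{-l\alpha_*}$. Each channel has boundedly many terms containing $\zeta_0$ or $\zeta_1$, and each of these has size $\epsilon$. Hence (S2) and (S3) hold for $L\ge L_0$.

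Let $\Delta$ now be any difference of probability measures, and let $K$ be any of our channels. If we omit the term $c_1\zeta_0G_{\mathbf 1}$ and the correction in (13), orthonormality gives $\|K\Delta\|_2=c_0\|\Delta\|_\circ$. The omitted terms contribute at most

$$Cc_0c_1\epsilon\Big(\Big|\int\zeta_0\,d\Delta\Big|+\Big|\int\zeta_1\,d\Delta\Big|\Big)\le Cc_0c_1\|\Delta\|_\circ .$$

For small $c_1$, it follows that

$$\|K\Delta\|_2\ge\frac{c_0}2\|\Delta\|_\circ\ge\frac{c_0}2\Big(\sum_\lambda2^{-2|\lambda|a}\Big(\int\psi_\lambda\,d\Delta\Big)^2\Big)^{1/2}.\tag{14}$$

To prove stability for $a\ge1$, let $f$ be 1-Lipschitz on $\mathcal Y$ with $f(0)=0$. Extend it to a $C$-Lipschitz function supported in a fixed ball. Its wavelet projection onto levels at most $l$ has uniform error at most $C2^{-l}$. Also $\sum_\lambda2^{2|\lambda|}\langle f,\psi_\lambda\rangle^2\le C$. By Cauchy–Schwarz and (14),

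$$\int f\,d\Delta\le C2^{-l}+C2^{l(a-1)}\|K\Delta\|_2 .$$

Optimizing over $l\ge0$ gives the bound $C\|K\Delta\|_2^{1/a}$. The channel is therefore stable for $L\ge L_0$.

**Step 4: the signs cannot be recovered.** Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $H$ bounds total variation, and $H^2$ is subadditive over product measures.

In Families 1 and 2, flipping one coordinate of $\gamma$ changes $G_\gamma$ by at most $C\epsilon/\sqrt J$ in $L^2$. In Family 1 only the law of the target sample changes. In Family 2 only the law of the source sample changes, and only on labels in $\operatorname{supp}\zeta_1$, a set of measure at most $C\epsilon^u$. All densities of the observations are at least $1/2$. The squared Hellinger distance between neighboring data laws is thus at most $Cm\epsilon^{2+w}$ in Family 1 and $Cn\epsilon^{2+w+u}$ in Family 2.

In Families 3 and 4, draw $\tau$ uniformly, and compare the two mixtures indexed by $\gamma=\pm\mathbf 1$. Replace the total sample sizes by independent Poisson variables with means $3n$ and $2m$. A Poisson variable with integer mean reaches its mean with probability at least $1/2$. The original data can therefore be extracted on an event of probability at least $1/4$ that is independent of the parameters. So the original total variation distance is at most four times the Poissonized one.

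For each $i\le D$, consider two parts of the Poisson data.

- The source points in $\operatorname{supp}\chi_i\times\operatorname{supp}\zeta_0$ have a law $A^{\tau_i}$ that does not depend on $\gamma$.
- The second part consists of the target points in $\operatorname{supp}\chi_i$ for Family 3. For Family 4, it consists of the source points in $\operatorname{supp}\chi_i\times\operatorname{supp}\zeta_1$. Under $\gamma=\pm\mathbf 1$, its law $B^{\pm\tau_i}$ depends only on the product of the two signs.

Given $(\tau,\gamma)$, all these parts and the remaining data are independent. The law of the remaining data does not depend on $(\tau,\gamma)$. Up to a common factor, the two mixtures are therefore products over $i$ of

$$M_i^\pm=\tfrac12\big(A^+\otimes B^\pm+A^-\otimes B^\mp\big).$$

Let $d_\triangle(P,P')=\frac12\int(dP-dP')^2/(dP+dP')$, which satisfies $H^2/2\le d_\triangle\le H^2$. We have

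$$M_i^+-M_i^-=\tfrac12(A^+-A^-)\otimes(B^+-B^-),\qquad M_i^++M_i^-=\tfrac12(A^++A^-)\otimes(B^++B^-).$$

Consequently,

$$d_\triangle(M_i^+,M_i^-)=d_\triangle(A^+,A^-)\,d_\triangle(B^+,B^-).$$

For Poisson processes, $H^2$ is at most the squared $L^2$ distance between the square roots of the intensities. Hence $d_\triangle(A^+,A^-)\le Cn\epsilon^{2+u}/D$. Likewise, $d_\triangle(B^+,B^-)$ is at most $Cm\epsilon^2/D$ in Family 3 and $Cn\epsilon^{2+u}/D$ in Family 4. Summing over $i$, the squared Hellinger distance between the mixtures is at most $Cnm\epsilon^{4+u+v}$ in Family 3 and $Cn^2\epsilon^{4+2u+v}$ in Family 4.

Let $\mathcal M$ be a family whose quantity in (12) is at most $c_2^2$. For small $c_2$, the relevant total variation distances are at most $1/2$. Under the uniform prior on $\mathcal M$, any guess of a coordinate $\gamma_i$ is then wrong with probability at least $1/4$. This is Assouad's argument in Families 1 and 2, and a test between two mixtures in Families 3 and 4 (Tsybakov, 2009, Chapter 2). Every estimator $\widetilde\gamma$ therefore satisfies

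$$\max_{\mathcal M}\mathbb E\,\#\{i:\widetilde\gamma_i\ne\gamma_i\}\ge J/4 .\tag{15}$$

**Step 5: conclusion.** In every family,

$$\int b_i\,d\mathbb Q_Y=c_1^22^{-l_0p}\gamma_i,\qquad 2^{-l_0p}\asymp1/J .\tag{16}$$

For probability measures $\nu,\nu'$, we also have

$$\sum_{i\le J}\Big|\int b_i\,d(\nu-\nu')\Big|\le C\min\Big\{1,\ \frac{\|K(\nu-\nu')\|_2}{\epsilon},\ \frac{W_1(\nu,\nu')}{\epsilon^{1/a}}\Big\}.\tag{17}$$

The first and third bounds hold because every $g_\gamma$ is bounded by $C$ and is $C2^{l_0}$-Lipschitz. The second follows from Cauchy–Schwarz and (14), since $\sqrt J\,2^{l_0\alpha_*}\asymp1/\epsilon$.

For (a), let $\widetilde\gamma_i$ be the sign of $\int b_i\,d\widetilde{\mathbb Q}_Y$. By (16), each wrong sign contributes at least $c/J$ to the left side of (17), with $\nu=\widetilde{\mathbb Q}_Y$ and $\nu'=\mathbb Q_Y$. Both lower bounds now follow from (15).

For (b), choose distinct points $z_\gamma\in\mathcal Y$ for $\gamma\in\{\pm1\}^J$. Let $\mathbb F$ consist of the corresponding constant predictors, so that $V\le J$. Set

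$$\ell(y,z_\gamma)=\tfrac12-\vartheta g_\gamma(y),\qquad \vartheta=c\,\Omega_0(\epsilon),$$

and let $\ell=1$ for all other predictions. For small $c$, this loss takes values in $[0,1]$. By (17) and concavity,

$$\Omega(t)\le C\vartheta\min\{1,t/\epsilon\}\le\Omega_0(t).$$

By (16), the predictor $z_{\widetilde\gamma}$ has excess risk $2\vartheta c_1^22^{-l_0p}\,\#\{i:\widetilde\gamma_i\ne\gamma_i\}$. By (15), its worst-case expectation is at least $c\,\Omega_0(\epsilon)$. Since $\epsilon\asymp\epsilon_{n,m}$, concavity gives $\Omega_0(\epsilon)\ge c\,\Omega_0(\epsilon_{n,m})$, which completes the proof. ∎
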